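# Factorizations Versus Solves in Deterministic Real-Shift Algorithms for an Eigenpair of a Symmetric Definite Matrix Pencil

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified Rayleigh quotient iteration factors a new shifted matrix for every shifted solve. We determine asymptotically how much can be gained, in the worst case, by reusing factorizations. With $F$ factorizations and $m$ solves for each, any initial residual can be reduced by the factor $[(\pi/2+o(1))/m]^F$, where $o(1)\to0$ as $m\to\infty$, uniformly in $F$. On pencils of unrestricted order and norm, no deterministic algorithm with real shifts guarantees more. This remains true if the algorithm also uses inertia counts and any fixed number of matrix-vector products and solves with the definite matrix. Arithmetic is exact, and the eigenvalue to be found is not prescribed.

## 1. INTRODUCTION

Consider the problem
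$$Ax=\lambda Bx,$$
with $A$ and $B$ real symmetric of order $n$ and $B$ positive definite. Jiang [7] computes an eigenpair by a modified Rayleigh quotient iteration (MRQI). One step, from a vector with $(Bx_k,x_k)=1$, runs as follows.

1. Put $\rho_k=(Ax_k,x_k)$ and solve $Bd_k=Ax_k-\rho_kBx_k$.
2. Let $\omega_k$ be the Ritz value on $\operatorname{span}\{x_k,d_k\}$ nearest to $\rho_k$.
3. Obtain $x_{k+1}$ by normalizing $(A-\omega_kB)^{-1}Bx_k$.

He proves that $(Bd_k,d_k)\to0$ from every initial vector by identifying MRQI with the QL algorithm with Wilkinson's shift. That algorithm converges at least linearly [3, 6]. Its asymptotic rate is usually cubic, but can be quadratic [10].

Remark 3 of [7] observes that the solve in step 1 is cheap because the factors of $B$ are stored. Step 3 is expensive because its matrix changes every time. This suggests asking how far the global guarantee can be improved if the factors of the shifted matrices are stored and reused too.

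Such reuse is the basis of the spectral transformation Lanczos method [4, 5] and is allowed in the rational Krylov method [14]. These methods are usually analyzed in terms of eigenvalue gaps or an eigenvalue distribution; see, e.g., [1]. The closest worst-case result known to us is that of Kuczyński [8]. For $B=I$ and $\|A\|\le1$, he showed that the best residual guaranteed by $k$ Krylov steps is of order $1/k$. Chou [2] treated products with arbitrary vectors. Neither result covers shifted solves, where a single solve may give a very small residual and each shift may depend on all earlier results.

We prove that a factorization used $m$ times is worth the factor $(\pi/2+o(1))/m$ in the worst case. The upper bound holds for every pencil. The lower bound holds for all deterministic algorithms with real shifts, when the order and norm of the pencil are unrestricted. It follows that if a factorization costs as much as $P$ solves, with $P$ large, then at high accuracy the worst-case cost of MRQI can be reduced by a factor of order at least $\log P$. We also find the leading term of the optimal cost.

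Section 2 gives the algorithm, the basic theorem, and two corollaries. Section 3 contains the proofs.

## 2. THE ALGORITHM AND THE BASIC THEOREM

Write $\|x\|_B=(Bx,x)^{1/2}$, and define the residual of $x\ne0$ by
$$b(x)=\min_{\lambda\in\mathbb R}\frac{\|B^{-1}Ax-\lambda x\|_B}{\|x\|_B}.$$
Thus $b(x_k)^2=(Bd_k,d_k)$ is the quantity in the stopping test of MRQI. Fix an integer $m$ and a tolerance $\varepsilon\ge0$.

**Algorithm I.**

1. Start from $x_1$ with $\|x_1\|_B=1$; $1\to k$.
2. Put $\rho_k=(Ax_k,x_k)$, solve $Bd_k=Ax_k-\rho_kBx_k$, and put $b_k=\|d_k\|_B$. If $b_k\le\varepsilon b_1$, stop.
3. Factor $A-\rho_kB$. If it is singular, take a normalized null vector as $x_{k+1}$ and go to step 6.
4. Put $v_0=x_k$, and solve $(A-\rho_kB)v_i=Bv_{i-1}$ for $i=1,\dots,m$.
5. Let $x_{k+1}$ minimize $b$ on $\operatorname{span}\{v_0,\dots,v_m\}$, with $\|x_{k+1}\|_B=1$.
6. $k+1\to k$; go to step 2.

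This is a restarted form of the method of [4], combined with the minimal residual extraction of [8]. We compare it with the following class.

**Definition.** An *$(F,m)$-algorithm* is a deterministic procedure in exact arithmetic which receives $x_1\in\mathbb R^n$ and returns a nonzero $x\in\mathbb R^n$. It learns about the pencil only through these operations:

- (a) a product with $A$, a product with $B$, or a solve with $B$;
- (b) a factorization of $A-\sigma B$ with $\sigma$ real, which reports the inertia and, in the singular case, a null vector;
- (c) a solve with any nonsingular factorization made earlier.

The shifts and vectors may depend arbitrarily on earlier results. There are at most $F$ factorizations, and each is used in at most $m$ solves, in any order. The same shift may be factored again. The number of operations (a) is bounded by some $N$, which may be arbitrarily large but does not depend on the input or on $n$.

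Let $E(F,m)$ be the infimum, over these algorithms, of $\sup b(x)/b(x_1)$. The supremum is over pencils of all orders and all $x_1$ with $b(x_1)>0$. Put
$$\delta_m=\Big(\frac{\log m}{m}\Big)^{2/3},\qquad a_m=(\sqrt m+21)^2 .$$
The letter $C$ denotes absolute constants, not always the same.

**Basic Theorem.**

1. *For $m\ge2$, every pencil, and every $x_1$, Algorithm I satisfies*
$$b_{k+1}\le\frac{\pi}{2m}(1+C\delta_m)\,b_k .$$
2. *Let $F\ge0$, $m\ge1$, and $0<\eta<1$. For every $(F,m)$-algorithm there are a pencil $(A,I)$ of order $2^F(N+Fm+2)^2$ and a vector $x_1$ with $b(x_1)=1$ for which the output satisfies*
$$b(x)\ge(1-\eta)\Big(\frac{\pi}{2a_m}\Big)^F .$$
3. *Uniformly in $F\ge1$,*
$$\lim_{m\to\infty}m\,E(F,m)^{1/F}=\frac\pi2 .$$

In the two corollaries the algorithms are of the same kind, except that they may distribute their solves among their factorizations freely. Operations (a) are not charged.

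**Corollary 1.** *Fix $F\ge1$. Let $T$ be the least number of shifted solves with which $b(x)\le\varepsilon b(x_1)$ can be guaranteed using $F$ factorizations. As $\varepsilon\to0$,*
$$\Big(\frac\pi2-o(1)\Big)\varepsilon^{-1/F}\le T\le\Big(\frac\pi2+o(1)\Big)F\varepsilon^{-1/F}.$$

**Corollary 2.** *Let a shifted solve cost $1$ and a factorization cost an integer $P$. As $P\to\infty$ and $\log(1/\varepsilon)/\log P\to\infty$, the least worst-case cost of guaranteeing $b(x)\le\varepsilon b(x_1)$ is*
$$(1+o(1))\frac{P\log(1/\varepsilon)}{\log P}.$$
*Algorithm I attains this with $m=\lceil P/\log P\rceil$. An algorithm that uses each shifted factorization only once, such as MRQI, costs at least $\frac16P\log(1/\varepsilon)$ in the worst case.*

**Remark 1.** Algorithm I keeps one shifted factorization and restarts from one vector. By part 3, keeping all old factorizations and vectors, using blocks of vectors, or counting eigenvalues does not improve the constant $\pi/2$.

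**Remark 2.** The full minimization in step 5 is unnecessary. The proof of part 1 uses only $O(m)$ candidate vectors, which are obtained from the eigenvectors of one tridiagonal matrix of order $m+1$.

**Remark 3.** The lower bound does not address complex shifts, randomized algorithms, or pencils whose order or norm is bounded in advance. We do not determine $E(F,m)$ exactly for finite $m$, or the constant in Corollary 1 for $F\ge2$.

## 3. THE PROOF OF THE BASIC THEOREM

The substitution $\tilde A=B^{-1/2}AB^{-1/2}$, $\tilde x=B^{1/2}x$ preserves $b$ and the steps of Algorithm I. We may therefore take $B=I$.

We begin with the upper bound. If no vector has a small residual, certain Ritz values must be well separated, and separated Ritz values converge rapidly. The second principle is familiar from potential theory for the Lanczos method [9, 1], where the constraint comes from an assumed eigenvalue distribution.

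**Theorem 1.** *Let $A$ be symmetric, $A-\sigma I$ nonsingular, $K=(A-\sigma I)^{-1}$, $\|x\|=1$, and $m\ge2$. The minimum $R$ of $b$ on $\operatorname{span}\{x,Kx,\dots,K^mx\}$ satisfies*
$$R\le\frac{\pi}{2m}(1+C\delta_m)\,\|(A-\sigma I)x\| .$$

*Proof.* Normalize so that $\sigma=0$ and $\|Ax\|=1$. Since $R\le1$, we may assume that $m$ is large. We may also assume $R\ge1/m$. Put $\ell=m+1$ and $\delta=\delta_m$.

Apply $\ell$ Lanczos steps to $K$, starting from $q_1=Ax$. A breakdown would put an eigenvector in the given space and give $R=0$. Hence
$$KQ=QJ+\beta q_{\ell+1}e_\ell^T,\qquad Q=[q_1,\dots,q_\ell],$$
with $J$ irreducible symmetric tridiagonal and $\beta>0$. The given space consists of the vectors $u=KQy$, and $Au=Qy$. Thus, for all $y\in\mathbb R^\ell$ and all real $\lambda$,
$$\|y-\lambda Jy\|^2+\lambda^2\beta^2y_\ell^2\ \ge\ R^2\big(\|Jy\|^2+\beta^2y_\ell^2\big).\tag{1}$$

Let $w_j$ be the eigenvalues of $J$, with unit eigenvectors $s_j=(s_{1j},\dots,s_{\ell j})^T$. Put $z_j=1/w_j$ when $w_j\ne0$. We make three choices in (1):

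- $y=e_\ell$ and $\lambda=0$;
- $y=s_j$ and $\lambda=z_j$;
- a nonzero $y\in\operatorname{span}\{s_i,s_j\}$ with $y_\ell=0$, and $\lambda=(z_i+z_j)/2$, where $z_i,z_j$ are neighbors.

They give, respectively,
$$\beta\le\frac1R,\qquad \beta|s_{\ell j}|\ge Rw_j^2,\qquad |z_i-z_j|\ge2R\quad(i\ne j).\tag{2}$$
Moreover $\sum_js_{1j}^2w_j^2=\|Kq_1\|^2=1$. So there is an index $*$ with $w_*^2\ge1-\delta$ and $s_{1*}^2w_*^2\ge\delta/\ell$. By (2),
$$|s_{1*}s_{\ell*}|\ge R^2\sqrt{\delta(1-\delta)/\ell}\ge m^{-3}.\tag{3}$$

We now bound the same product from above. Since $J$ is tridiagonal,
$$G(w):=e_1^T(wI-J)^{-1}e_\ell=\sum_j\frac{s_{1j}s_{\ell j}}{w-w_j}=\frac{\text{const}}{\prod_j(w-w_j)} .$$
Put $W=1-\delta$ and $w(\zeta)=W(\zeta+\zeta^{-1})/2$. Each $w_j$ with $|w_j|>W$, including $w_*$, equals $w(\zeta_j)$ for one $\zeta_j\in(-1,1)$. The rational function
$$f(\zeta)=\zeta^{-\ell}\,G(w(\zeta))\prod_{|w_j|>W}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}$$
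has no poles in $|\zeta|<1$. Its poles on the unit circle have order at most two, so $f$ belongs to the Hardy space $H^{1/4}$. On the circle,
$$|f(e^{i\varphi})|^{1/4}\le\sum_j|W\cos\varphi-w_j|^{-1/4}.$$
The integral of $|\cos\varphi-v|^{-1/4}$ over a period is bounded uniformly in real $v$. For $|v|\le1$ this follows by writing $\cos\varphi-v$ as a product of two sines and using the Cauchy–Schwarz inequality. For $|v|>1$ the integral is smaller than at $v=\pm1$. The Poisson inequality for $|f|^{1/4}$ therefore gives
$$|f(\zeta_*)|\le\Big(\frac{C\ell}{1-|\zeta_*|}\Big)^4.\tag{4}$$

Write $\zeta=\tanh(\theta/2)$, so that $z=1/w=W^{-1}\tanh\theta$. Evaluating $f$ at $\zeta_*$, we find
$$|f(\zeta_*)|=\frac{2\,|s_{1*}s_{\ell*}|\,|\zeta_*|^{-(m-1)}}{W(1-\zeta_*^2)^2}\prod_{|w_j|>W,\ j\ne*}\tanh\frac{|\theta_j-\theta_*|}2.\tag{5}$$
Let $\gamma=\operatorname{sech}\theta_*=(1-W^2z_*^2)^{1/2}$. Then $\gamma\ge\sqrt\delta$ and $\log(1/|\zeta_*|)=\operatorname{artanh}\gamma\ge\gamma$. In particular $1-|\zeta_*|\ge\gamma/2$.

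As a function of $z\in(-1/W,1/W)$, the quantity $\log\coth(|\theta-\theta_*|/2)$ is positive and decreases away from $z_*$. The $z_j$, including $z_*$, are $2R$ apart or more. Summing over the indices in (5), we obtain
$$\sum_j\log\coth\frac{|\theta_j-\theta_*|}2\le\frac1{2RW}\int_{-\infty}^{\infty}\log\coth\frac{|\theta-\theta_*|}{2}\,\operatorname{sech}^2\theta\,d\theta=\frac{\pi\gamma}{2RW}.$$
To check the last equality, note that the Fourier transforms of $\log\coth(|\theta|/2)$ and $\operatorname{sech}^2\theta$ are $\pi k^{-1}\tanh(\pi k/2)$ and $\pi k/\sinh(\pi k/2)$. Their product is the transform of $\pi\operatorname{sech}\theta$.

Combining this estimate with (3)–(5) yields
$$m^{-3}\exp\Big[\gamma\Big(m-1-\frac{\pi}{2RW}\Big)\Big]\le\Big(\frac{C\ell}{\gamma}\Big)^4 .$$
Hence $m-1-\pi/(2RW)\le C\delta^{-1/2}\log m=Cm\delta$. Thus $\pi/(2R)\ge m(1-C\delta)$, which proves the theorem. ∎

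For the lower bound we build the matrix while the algorithm runs. Vectors will be represented by rational functions, and $A$ by multiplication by $z$.

Let $V$ be the space of all real rational functions whose poles lie at $\infty$ and at finitely many given real points, with orders not exceeding given bounds. Put $U=V+zV$. Both $V$ and $(z-\sigma)V$, for any real $\sigma$, have codimension one in $U$. A *state* is such a space $V$, together with an inner product on $U$ for which
$$(zf,g)=(f,zg)\qquad(f,g\in V).$$
The state has *width at least $R$* if
$$\|(z-\lambda)f\|\ge R\|f\|\qquad(f\in V,\ \lambda\in\mathbb R).$$

**Lemma 1.** *For every $N\ge0$ and $0<\eta<1$ there is a state of width at least $1-\eta$ in which $V$ consists of the polynomials of degree at most $N$, and $1,z$ are orthonormal.*

*Proof.* For $N=0$ the width is $1$. To raise the degree by one, take a unit vector $e\in U$ orthogonal to $V$, and a symmetric operator $H$ on $U$ with $Hf=zf$ on $V$. Declare $ze-He$ to be orthogonal to $U$ and of length $\beta$. Multiplication by $z$ is then symmetric on $U$, and
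$$\|(z-\lambda)f\|^2=\|(H-\lambda)f\|^2+\beta^2(f,e)^2\qquad(f\in U).$$
The minimum over $\lambda$ is attained in $|\lambda|\le\|H\|$. By compactness, the new width tends to the old one as $\beta\to\infty$. Repeat this $N$ times. ∎

The next lemma expresses the width through a scalar function. It is close in spirit to Lehmann's optimal intervals; see [12].

Let $K$ be a symmetric operator on a finite-dimensional Euclidean space, and let $e$ be a unit vector. Put
$$h(z)=z\big((I-zK)^{-1}e,e\big)=\sum_j\frac{c_jz}{1-zw_j},\qquad c_j\ge0,\quad\sum_jc_j=1,\tag{6}$$
where the $w_j$ are the eigenvalues of $K$. This function maps the upper half-plane into itself. On the real line we let it take values in $\mathbb R\cup\{\infty\}$. For $\kappa>0$, a continuous branch of $\arctan\kappa h$ has a positive derivative everywhere. We call $e$ *cyclic* if no eigenvector of $K$ is orthogonal to it.

**Lemma 2.** *For $r>0$ the following are equivalent.*

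1. *$\|(I-\lambda K)y\|\ge r\|Ky\|>0$ for all real $\lambda$ and all nonzero $y\perp e$.*
2. *The vector $e$ is cyclic, and $h(z)\ne h(z')$ whenever $z,z'$ are real and $0<|z-z'|<2r$.*

*Proof.* An eigenvector orthogonal to $e$ contradicts statement 1, so we may assume that $e$ is cyclic. Then $Ky\ne0$ for nonzero $y\perp e$.

For $\tau\ne0$ let $K_\tau=K+\tau ee^T$. This operator agrees with $K$ on $e^\perp$. By cyclicity it has no eigenvalue in common with $K$. From
$$\det(I-zK_\tau)=\det(I-zK)\,(1-\tau h(z)),$$
its nonzero eigenvalues are exactly the numbers $1/z$ with $h(z)=1/\tau$.

Suppose that $h(z)=h(z')$ with $0<|z-z'|<2r$. After moving both points slightly, we may assume that the common value is $1/\tau$, finite and nonzero. Take a nonzero $y\perp e$ in the span of the two corresponding eigenvectors of $K_\tau$. For $\lambda=(z+z')/2$ we have $\|(I-\lambda K)y\|=\frac12|z-z'|\,\|Ky\|$, so statement 1 fails.

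Conversely, assume statement 2. For all but finitely many $\lambda$, the number $\tau=1/h(\lambda-r)$ is finite and nonzero. No solution of $h(z)=1/\tau$ lies in $(\lambda-r,\lambda+r)$. Thus $|1-\lambda w|\ge r|w|$ for every eigenvalue $w$ of $K_\tau$, which gives the required inequality. The remaining $\lambda$ follow by continuity. ∎

**Lemma 3.** *Let $\|K\|\le1$, and let the conditions of Lemma 2 hold with $r=1$. Let $0<\kappa\le1$, and let $\psi$ be a continuous branch of $\arctan\kappa h$. Then*
$$\psi'(p)\le\frac{8(1+p^2)}\kappa\qquad(p\in\mathbb R).\tag{7}$$
*If $0<s=z_2-z_1\le1$, then for some $p\in(z_1,z_2)$,*
$$\cot\frac{\psi(z_2)-\psi(z_1)}2\ge\frac{\kappa}{8(1+p^2)s}.\tag{8}$$

*Proof.* Fix $p$, put $\theta=\psi(p)$, and let
$$g=-\cot(\psi-\theta)=-\frac{\cos\theta+\kappa h\sin\theta}{\kappa h\cos\theta-\sin\theta}.$$
This real rational function maps the upper half-plane into itself. By (6), $\operatorname{Im}h(i)\ge\frac12$ and $|h(i)|\le1$. Hence
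$$\operatorname{Im}g(i)\ge\frac{\kappa\operatorname{Im}h(i)}{1+\kappa^2|h(i)|^2}\ge\frac\kappa4 .$$
The partial fraction expansion of $g$ has the form
$$g(z)=\frac c{p-z}+g_1(z),\qquad g_1(z)=\alpha+\gamma_0z+\sum_{j\ge1}\frac{\gamma_j}{p_j-z},$$
where $c=1/\psi'(p)$, $\alpha$ is real, all $\gamma_j\ge0$, and $|p_j-p|\ge2$.

The increase of $\psi$ on $[p-1,p+1]$ is at most $\pi$, so $g(p-1)\ge g(p+1)$. Using $(p_j-p)^2\le(1+p^2)(1+p_j^2)$, we get
$$2c\ge g_1(p+1)-g_1(p-1)=2\gamma_0+\sum_{j\ge1}\frac{2\gamma_j}{(p_j-p)^2-1}\ge\frac{2\operatorname{Im}g_1(i)}{1+p^2}.\tag{9}$$
Therefore $\kappa/4\le\operatorname{Im}g(i)\le2c(1+p^2)$, which is (7).

For (8), choose $p$ with $\psi(p)=\frac12(\psi(z_1)+\psi(z_2))$. Since $g_1$ is nondecreasing on $[p-1,p+1]$, the first inequality in (9) gives
$$2\cot\frac{\psi(z_2)-\psi(z_1)}2=g(z_1)-g(z_2)\ge\frac{4c}s-2c\ge\frac{2c}s .$$
Now apply (7). ∎

The following theorem is the main step. We attach to the given state a tridiagonal block taken from Lambert's continued fraction for the tangent. The constant $\pi$ enters as the period of the tangent.

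**Theorem 2.** *Let a state have width at least $R>0$, let $\sigma$ be real, and let $m\ge1$. The permitted pole order at $\sigma$ can be raised by $m$, and the inner product extended, so that the new state has width at least $\pi R/(2a_m)$.*

*Proof.* By an affine change of variable, take $\sigma=0$ and $R=1$. Put $a=a_m$ and $\kappa=4/(8+\sqrt m)<\frac12$. Then
$$a\ge m+42\sqrt m+272=\frac m{1-2\kappa}+\frac{136}\kappa,\qquad\text{and hence}\qquad a^2\ge\frac{544\,m}\kappa.\tag{10}$$

*1: The extension.* The map $zf\mapsto f$ from $zV$ to $U$ is symmetric and has norm at most $1$. By Krein's theorem [13, §125], a symmetric operator of norm at most $1$ from a subspace into a Hilbert space has a symmetric extension of norm at most $1$ to the whole space. Let $K_0$ be such an extension to $U$, and let $e\in U$ be a unit vector orthogonal to $zV$. The pair $(K_0,e)$ satisfies Lemma 2 with $r=1$. Let $h$ and $\psi$ be its functions from (6) and Lemma 3.

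Adjoin to $U$ orthonormal vectors $e_0,\dots,e_{m-1}$, orthogonal to $U$, and put $e_m=e$. On $U\oplus\mathbb R^m$ define
$$K=(K_0\oplus0)+\sum_{k=0}^{m-1}\beta_k\big(e_ke_{k+1}^T+e_{k+1}e_k^T\big),$$
where
$$\beta_k^2=\frac{a^2}{(2k+1)(2k+3)}\quad(k\le m-2),\qquad\beta_{m-1}^2=\frac{\kappa a}{2m-1}.$$
An eigenvector of $K$ orthogonal to $e_0$ would be orthogonal to $e_1,\dots,e_m$ in turn, contradicting the cyclicity of $e$ for $K_0$. So $e_0$ is cyclic for $K$.

Let $j\ge0$ be the pole order permitted at $0$ in $V$, and put $f_0=z^{-j}$. The new spaces $V'$ and $U'$ arise from $V$ and $U$ by adjoining $z^{-i}f_0$, $1\le i\le m$. Since $f_0\notin zV$, we have $(f_0,e)\ne0$. Hence $K^if_0$ has a nonzero component along $e_{m-i}$ and none along $e_k$ for $k<m-i$.

Identifying $z^{-i}f_0$ with $K^if_0$ therefore identifies $U'$ with $U\oplus\mathbb R^m$ and extends the inner product. Checking on $V$ and on the adjoined functions, we find
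$$zf\perp e_0,\qquad K(zf)=f\qquad(f\in V').$$
Thus multiplication by $z$ is symmetric on $V'$, and $(z-\lambda)f=(I-\lambda K)(zf)$.

Let $h_0$ be the function (6) of $(K,e_0)$. By Lemma 2, it remains to prove
$$h_0(z_1)\ne h_0(z_2)\qquad\text{if}\quad0<s=z_2-z_1<\pi/a.\tag{11}$$
Since $\pi/a<0.01$, the interval $[z_1,z_2]$ lies in $|z|\le4$ or in $|z|\ge3$.

For $k<m$, let $h_k$ be the function (6) for $e_k$ and the compression of $K$ to $U\oplus\operatorname{span}\{e_k,\dots,e_{m-1}\}$. Put $h_m=h$. Taking Schur complements gives $1/h_k=1/z-\beta_k^2h_{k+1}$. With
$$t=az,\qquad\xi_k=\frac{ah_k}{2k+1}\quad(k<m),\qquad\xi_m=\kappa h=\tan\psi,$$
this becomes Lambert's recurrence
$$\frac1{\xi_k}=\frac{2k+1}t-\xi_{k+1},\qquad0\le k<m.\tag{12}$$

*2: The region $|z|\le4$.* Define the rational functions
$$\Delta_k=1+\xi_k^2-\frac{2k\xi_k}t-\frac{d\xi_k}{dt}.$$
Substitution of (12) shows that $\Delta_k=\xi_k^2\Delta_{k+1}$. Also
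$$\Delta_m=\frac{1+\xi_m^2}{a}\Big(a-\frac{m\sin2\psi(z)}z-\psi'(z)\Big).$$
If $|z|\le1-2\kappa$, then
$$|\sin2\psi|\le2\kappa|h|\le\frac{2\kappa|z|}{1-|z|}\le|z| .$$
Consequently $|\sin2\psi(z)|/|z|\le1/(1-2\kappa)$ for every $z\ne0$. By (7), $\psi'\le136/\kappa$ on $[-4,4]$.

It follows from (10) that $\Delta_m\ge0$, and hence $\Delta_0\ge0$, at all but finitely many points of $[-4,4]$. A continuous branch of $\arctan\xi_0$ therefore has $z$-derivative in $(0,a]$ there. Its increase on $[z_1,z_2]$ lies strictly between $0$ and $\pi$, which proves (11) in this region.

*3: The region $|z|\ge3$.* Suppose that $\xi_0(z_1)=\xi_0(z_2)$. Write this value as $u_0/u_{-1}$, with constants $(u_{-1},u_0)\ne(0,0)$. Define functions of $t$ by
$$u_{k+1}=q_ku_k-u_{k-1},\qquad q_k=\frac{2k+1}t .$$
On $[z_1,z_2]$ write $(u_{m-1},u_m)=\varrho\,(\cos\chi,\sin\chi)$, with $\varrho>0$ and $\chi$ continuous. The ratios $u_k/u_{k-1}$ obey (12). Hence $\chi\equiv\psi\pmod\pi$ at both $z_1$ and $z_2$. Differentiating the recurrence and summing gives
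$$\varrho^2\frac{d\chi}{dt}=u_{m-1}\frac{du_m}{dt}-u_m\frac{du_{m-1}}{dt}=-\frac1{t^2}\sum_{k=0}^{m-1}(2k+1)u_k^2.\tag{13}$$

To bound the sum, put $S_k=u_k^2+u_{k-1}^2-q_ku_ku_{k-1}$. Since $|t|\ge3m$, we have $|q_k|\le1$ for $0\le k\le m$. Therefore
$$S_k\ge|u_ku_{k-1}|,\qquad S_k\ge\tfrac34u_k^2,\qquad S_m\le\tfrac32\varrho^2 .$$
The recurrence gives
$$S_k=S_{k+1}+\frac2t\,u_{k+1}u_k\le\Big(1+\frac2{|t|}\Big)S_{k+1}.$$
Thus $S_k\le\exp(2/3)S_m\le2S_m$ and $u_k^2\le4\varrho^2$. By (13) and $a\ge m$,
$$-\frac{4m}{z^2}\le\frac{d\chi}{dz}\le0 .$$

The function $\psi-\chi$ is strictly increasing, so it increases by at least $\pi$ on $[z_1,z_2]$. Let $z_0\ge3$ be the minimum of $|z|$ on that interval, and put $\epsilon_0=4ms/z_0^2<\pi/2$. Then
$$\pi-\epsilon_0\le\psi(z_2)-\psi(z_1)<\pi .$$
The point $p$ in (8) satisfies $1+p^2\le\frac54z_0^2$. Hence
$$\frac{\kappa}{10z_0^2s}\le\tan\frac{\epsilon_0}2\le\epsilon_0=\frac{4ms}{z_0^2},$$
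that is, $s^2\ge\kappa/(40m)$. But (10) gives $s^2<\pi^2/a^2<\kappa/(55m)$. This contradiction completes the proof of (11). ∎

We can now assemble the basic theorem.

*Proof of part 1.* Apply Theorem 1 with $x=x_k$ and $\sigma=\rho_k$. If $\rho_k$ is an eigenvalue, then $b_{k+1}=0$.

*Proof of part 2.* We answer the algorithm's requests first and fix the matrix afterwards. This is the resisting oracle method of Nemirovsky and Yudin [11]; compare [2].

Put $d=N+Fm+2$, $n=2^Fd^2$, and $B=I$. Let $x_1\in\mathbb R^n$ be a unit vector, and begin with the state of Lemma 1. We maintain a subspace $X\subset\mathbb R^n$ and a linear isometry $\iota$ of $X$ into the orthogonal sum $V^d$. Initially $X=\operatorname{span}\{x_1\}$ and $\iota x_1=(1,0,\dots,0)$.

When the algorithm requests a factorization at $\sigma$, we extend the state by Theorem 2. The map $\iota$ remains an isometry, and $\dim U\le d$ throughout.

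To report the inertia, we assign a number of eigenvalues to each open interval into which the shifts divide the real line. Initially the whole line has $n$. Each new shift divides the number of its interval into equal halves. Every assigned number therefore remains a positive multiple of $d^2$.

When the algorithm submits a vector $q$ for a product with $A$ or a shifted solve, we proceed in three steps.

1. If $q\notin X$, adjoin to $X$ the normalized component of $q$ orthogonal to $X$. Map this unit vector to the function $1$ in a coordinate not used before.
2. Multiply every coordinate of $\iota q$ by $z$, or by $1/(z-\sigma)$, as appropriate. Call the result $g$.
3. If $g\notin\iota X$, match its normalized component orthogonal to $\iota X$ with a unit vector orthogonal to $X$, and adjoin that vector to $X$. Return $\iota^{-1}g$.

By induction, the pole order at $\infty$ of any function that occurs is at most the number of products made so far. Its pole order at $\sigma$ is at most the number of solves made with that shift. Thus $g\in V^d$ always. We also apply step 1 to the output $x$. At most $d$ coordinates are used in all.

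It remains to exhibit the matrix. In the final state, let $H$ be a symmetric operator on $U$ with $Hf=zf$ on $V$. We may replace $H$ by $H+\tau ee^T$, where $e$ is a unit vector orthogonal to $V$. For a given $\sigma$, at most one $\tau$ makes $H+\tau ee^T-\sigma I$ singular. Indeed, null vectors $u,u'$ for $\tau,\tau'$ cannot lie in $V$, while symmetry gives $(\tau-\tau')(u,e)(u',e)=0$. So we can choose $H$ with no shift as an eigenvalue.

The direct sum of $d$ copies of $H$ has at most $d^2$ eigenvalues. Add a diagonal block that brings the number in each interval up to the assigned number. The resulting operator has order $n$. Extend $\iota$ to an orthogonal map of $\mathbb R^n$ onto its space, and let $A$ be the corresponding symmetric matrix.

All our answers are correct for $A$. The algorithm is deterministic, so on the input $(A,I)$, $x_1$ it returns the same $x$. Since $1$ and $z$ are orthonormal, $b(x_1)=1$. Since $\iota x\in V^d$, the width inequality applies to each coordinate and gives
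$$\|(A-\lambda I)x\|\ge(1-\eta)\Big(\frac\pi{2a_m}\Big)^F\|x\|\qquad(\lambda\in\mathbb R).$$

*Proof of part 3.* The first $F$ cycles of Algorithm I form an $(F,m)$-algorithm. Parts 1 and 2 give
$$\frac{\pi}{2a_m}\le E(F,m)^{1/F}\le\frac\pi{2m}(1+C\delta_m),\tag{14}$$
where the left inequality holds for $m\ge1$ and the right one for $m\ge2$. Finally, $a_m/m\to1$ and $\delta_m\to0$. ∎

*Proof of Corollary 1.* An algorithm with $F$ factorizations and $T$ solves is an $(F,T)$-algorithm. So (14) gives $a_T\ge(\pi/2)\varepsilon^{-1/F}$, which is the lower bound. For the upper bound, run $F$ cycles of Algorithm I with $m=(\pi/2+o(1))\varepsilon^{-1/F}$. ∎

*Proof of Corollary 2.* Suppose an algorithm has worst-case cost $M$. Make it factor a shifted matrix again whenever it needs a factorization that has already been used $P$ times. A run with $F_0$ factorizations and $T$ solves then has at most $F_0+T/P\le M/P$ factorizations. The result is an $(\lfloor M/P\rfloor,P)$-algorithm. Part 2 of the basic theorem gives
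$$M\ge\frac{P\log(1/\varepsilon)}{\log(2a_P/\pi)}=(1-o(1))\frac{P\log(1/\varepsilon)}{\log P}.$$

For $m=\lceil P/\log P\rceil$, a cycle of Algorithm I costs $(1+o(1))P$. It decreases $\log b_k$ by at least $\log(m/C)=(1-o(1))\log P$. This gives the matching upper bound.

Finally, an $(F,1)$-algorithm with the required guarantee has $F\ge\log(1/\varepsilon)/\log(2a_1/\pi)$, and $\log(2a_1/\pi)=\log(968/\pi)<6$. ∎
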